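# Turning Demographic Parity into Counterfactual Fairness Is Basically Finding Hash Collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenblatt and Witter showed that every predictor with demographic parity is counterfactually fair in some causal model. We determine when such a model can be built efficiently. A general method exists if and only if one can sample random collisions of every Boolean circuit, which would break all collision-resistant hashing. The answer is all or nothing: if one can always fit the data while keeping the prediction unchanged for an inverse-polynomial fraction of individuals, then one can do so for almost all of them. If latent variables must also be estimated, the task becomes equivalent to inverting every circuit. For black-box predictors we prove unconditional bounds. Some predictors on $n$ bits are fair only in models of size about $2^{n/2}$ or more. For predictors with $K$ outcomes, a general-purpose model with error $\delta$ needs $\Theta(K/\delta)$ evaluations, so rejection sampling is optimal.

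## 1 Introduction

A claim that an algorithm is fair should come with evidence that others can examine. For demographic parity, the evidence is the distribution of predictions in each protected group. For counterfactual fairness (Kusner et al. 2017), it is a causal model that reproduces the data and in which changing a person's protected attribute leaves their prediction alone.

Rosenblatt and Witter (2023, Theorem 4) observed that the first kind of evidence can be converted into the second. Under parity the prediction is independent of the protected attribute, so it can be declared a latent variable. They call this modification trivial.

However, a causal model must also generate the observed attributes. To complete their model, one draws a person's attributes *conditionally on that person's prediction*, which runs the predictor backwards. A cleverer model might avoid this step. We show exactly how much of the difficulty is unavoidable.

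### Preliminaries and Notation

The protected attribute is $A\in\{0,1\}$. A *record* is a pair $(z,x)$. The part $z$ holds attributes that $A$ is not allowed to affect, such as date of birth, and $x$ holds the rest. In the setting of Rosenblatt and Witter, $z$ is empty.

An *instance* $I$ consists of three Boolean circuits of total size $|I|$. The circuits $R_0$ and $R_1$ turn a uniform seed into a record, and $P_a$ denotes the output law of $R_a$. The third circuit is the predictor $\hat Y(z,x,a)$.

Distances between laws are in total variation. Entropy $H$, divergence $\mathrm{KL}$ and $\log$ are in bits. We use Hoeffding's lemma and inequality, Pinsker's inequality, and the leftover hash lemma (Håstad et al. 1999) in the following form. If a random binary vector $W$ takes each value with probability at most $p$, and $B$ is an independent uniform matrix over $\mathbb F_2$ with $\ell$ rows, then $(B,BW)$ is within $\frac12\sqrt{2^\ell p}$ of uniform.

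### Fairness Definitions

**Definition 1 (Parity Gap).** The *gap* of an instance is the distance between the law of $(Z,\hat Y(Z,X,0))$ under $P_0$ and the law of $(Z,\hat Y(Z,X,1))$ under $P_1$.

When $z$ is empty, gap zero is demographic parity. Otherwise it is stronger, since it requires parity within every value of $z$.

**Definition 2 (Causal Model).** A *model* consists of equations $Z=G(U)$ and $X_a=F(U,a)$, where the latent variable $U$ is a uniform string independent of $A$.

- Its *misfit* is the maximum over $a$ of the distance between the law of $(Z,X_a)$ and $P_a$.
- Its *flip rate* is $\Pr(\hat Y(Z,X_0,0)\neq \hat Y(Z,X_1,1))$.
- An *estimator* is a randomized map $Q$ from records and groups to latent values. Its *error* is the maximum over $a$ of the distance between $(Z,X_a,U)$ and $(Z,X_a,Q(Z,X_a,a))$.

A person's record and group determine their factual prediction. So $\hat Y$ is counterfactually fair in a model exactly when the flip rate is zero. We do not ask that the model be true or plausible, which only strengthens our lower bounds.

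**Definition 3 (Builder).** A *builder* is a polynomial-time algorithm that receives $I$ and an integer $k\ge2$ in unary, and returns circuits for a model. Its guarantees apply whenever the gap is at most $1/k$.

- A *strong* builder achieves misfit at most $2/k$ and flip rate at most $1/k$.
- A *weak* builder achieves misfit at most $2/k$ and flip rate at most $1-|I|^{-c}$, for some constant $c$.
- A builder *with estimation* also returns a circuit for an estimator of error at most $1/k$.

We take builders to be deterministic. The lower bounds extend to randomized builders whose guarantees hold in expectation, by rerunning the builder for each sample.

### Our Contributions

The main question is whether the Rosenblatt–Witter theorem has an efficient version.

> Given a predictor with demographic parity, can we build a model in which it is counterfactually fair?

Theorem 8 shows that strong builders exist if and only if weak builders exist, and if and only if random collisions of all circuits can be sampled efficiently. Weak builders are just as hard to obtain on either of two restricted classes:

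- *Plain instances:* $z$ is empty, and $X$ is a uniform string in both groups.
- *One-bit instances:* the prediction is a single bit, $X$ is a uniform string in both groups, and $Z$ is a function of $X$.

In both classes the model $X=U$ fits perfectly and has an exact estimator. All of the difficulty therefore comes from fairness.

> Can we also estimate the latent variables of a given person?

Theorem 9 shows that this is possible if and only if all circuits can be inverted efficiently. Any one-way function rules it out.

**Outline.** Section 2 proves the two equivalences. Section 3 proves lower bounds without cryptographic assumptions for predictors given as black boxes.

### Related Work

Previous limits on the conversion constrain the causal model. Nilforoshan et al. (2022) study fairness in a model that is specified in advance. Silva (2024) responds to Rosenblatt and Witter by letting an adversary choose a model that fits the data and makes the predictor unfair. Anthis and Veitch (2023) show that the group criterion corresponding to counterfactual fairness depends on the causal context. We let the predictor's advocate choose the model, and limit only the computation. This also distinguishes our problem from causal satisfiability (Dörfler et al. 2024), since a suitable model always exists for our instances. Viewing a model as a coupling of the groups follows De Lara et al. (2021). Beigi et al. (2025) give efficient coupling algorithms for product spaces.

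Distributional collision resistance, the hardness of sampling a random collision, is due to Dubrov and Ishai (2006). It follows from ordinary collision resistance and from average-case hardness of statistical zero knowledge (Komargodski and Yogev 2018). The closest technical work is by Bitansky et al. (2019). They derive it from two-message statistically hiding commitments, and derive commitments with more messages from it. They describe this as a loose equivalence. We obtain an exact equivalence with a non-interactive coupling problem, though not with two-message commitments.

We borrow several tools. Our strong builder and our comparison of entropy with divergence adapt arguments of Bitansky et al. Hashing a preimage together with an independent image comes from Okamoto (2000) and Goldreich and Vadhan (1999). The bit-by-bit inversion in Theorem 9 follows Haitner et al. (2010). Theorem 10 uses the multi-instance method for algorithms with advice (see Chung et al. 2020). The main new step is Lemma 7, which extracts a nearly ideal collision from *any* model that fits the data and is occasionally fair.

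## 2 Building a Fair Model Is Finding Collisions

An example explains the connection. Parity says that a prediction hides the protected attribute. A fair model must explain that same prediction under both values of the attribute. Cryptographic commitments are designed to have the first property and to make the second task hard.

We use the commitment of Pedersen (1991). Let $g$ generate a group of prime order $q$, and let $w=g^\tau$. In both protected groups, let $X=(b,e)$ be uniform on $\{0,1\}\times\mathbb Z_q$, and set
$$Z=g^ew^b,\qquad \hat Y=b\oplus a.$$
For this example we allow seeds and latent variables to be uniform on any finite set.

**Proposition 4.** *This instance has gap zero and a model with misfit and flip rate zero. One sample from any model with misfit $\eta$ and flip rate $\varphi$ reveals $\tau$ with probability at least $1-\varphi-2\eta$.*

*Proof.* The bit $b$ is uniform and independent of $Z$, so the gap is zero. The choice $X_0=(b,e)$ and $X_1=(1-b,\,e+(2b-1)\tau)$ preserves both $Z$ and the prediction.

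Now take any model. With probability at least $1-\varphi-2\eta$, the predictions agree and both records satisfy $Z=g^{e_a}w^{b_a}$. Then $b_0\ne b_1$ and $\tau=(e_0-e_1)/(b_1-b_0)$. ∎

If discrete logarithms are hard, every well-fitting model that can be found efficiently says that almost *everyone's* decision would have been reversed.

Accuracy and order preservation do not help. Record $d=b\oplus a$ in place of $b$, and let $d$ be the true label. The predictor now copies one attribute and never reads $A$. It makes no errors, and it preserves group ordering in the sense of Rosenblatt and Witter. Proposition 4 still applies.

We now identify the exact assumption behind this obstruction.

**Definition 5.** For a circuit $h:\{0,1\}^n\to\{0,1\}^m$, let $\mathrm{Col}(h)$ be the law of $(r,r')$, where $r$ is uniform and $r'$ is uniform on $h^{-1}(h(r))$.

- *Collisions are easy* if a randomized algorithm, given $h$ and $\epsilon$, samples within $\epsilon$ of $\mathrm{Col}(h)$ in time polynomial in $|h|$ and $1/\epsilon$.
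- *Inversion is easy* if such an algorithm, also given $h(r)$ for uniform $r$, returns $r'$ with $(h(r),r')$ within $\epsilon$ of $(h(r),r)$.

These conditions negate the worst-case forms of distributional collision resistance and distributional one-wayness (Impagliazzo and Luby 1989), respectively.

### The Hard Instances

Fix $h$ and an integer $N\ge3$. Put
$$t=N^3,\qquad \Delta=2nN^2,\qquad \ell=tn-\Delta .$$
Let $\Omega$ be the set of tuples $\omega=(\mathbf r,\mathbf s,B,v)$. Here $\mathbf r$ and $\mathbf s$ are lists of $t$ strings in $\{0,1\}^n$, $B$ is an $\ell\times t(n+m)$ binary matrix, and $v\in\{0,1\}^\ell$. Applying $h$ to lists entrywise, define
$$C_0(\omega)=\big(h(\mathbf r),\,B,\,B\cdot(\mathbf r,h(\mathbf s))\big),\qquad C_1(\omega)=\big(h(\mathbf r),\,B,\,v\big).$$

We form two instances, each with $X$ uniform.

- The plain instance has $X=\omega$ and $\hat Y=C_a(\omega)$.
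- The one-bit instance has $X=(b,\omega)$, $Z=C_b(\omega)$ and $\hat Y=b\oplus a$.

The list $\mathbf s$ lets us choose $\ell$ without knowing the entropy of $h$. Given $h(\mathbf r)$, the pair $(\mathbf r,h(\mathbf s))$ has conditional entropy exactly $tn$. To track its fluctuations, define
$$\iota(y)=-\log\Pr_r(h(r)=y)\in[0,n],\qquad D(\omega)=\sum_{i=1}^t\big[\iota(h(r_i))-\iota(h(s_i))\big].$$
For uniform $\omega$, the variable $D$ has mean zero and is a sum of $2t$ independent terms, each in an interval of length $n$.

**Lemma 6.** *Both instances have gap at most $2^{1-N}$.*

*Proof.* In both cases the gap equals the distance between $C_0(\omega)$ and $C_1(\omega)$ for uniform $\omega$. Hoeffding's inequality gives $\Pr(D>\Delta/2)\le e^{-N}$.

Given $h(\mathbf r)=\mathbf y$, a value of $(\mathbf r,h(\mathbf s))$ has probability $2^{D-tn}$. Let $g_{\mathbf y}=\Pr(D\le\Delta/2\mid h(\mathbf r)=\mathbf y)$. After also conditioning on $D\le\Delta/2$, each value has probability at most $2^{\Delta/2-tn}/g_{\mathbf y}$. By the leftover hash lemma, the last two components of $C_0$ are then within $2^{-\Delta/4}g_{\mathbf y}^{-1/2}$ of uniform. Weighting by $g_{\mathbf y}$ and averaging over $\mathbf y$ bounds the gap by $e^{-N}+2^{-\Delta/4}\le2^{1-N}$. ∎

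For a pair $(X_0,X_1)$, write $X_a=(b_a,\omega_a)$, with the convention $b_a=a$ in the plain instance. Let $\mathbf r^a$ be the first list in $\omega_a$. Define the event
$$E=\{\,b_0\neq b_1\ \text{ and }\ C_{b_0}(\omega_0)=C_{b_1}(\omega_1)\,\}.$$
On $E$, the lists $\mathbf r^0$ and $\mathbf r^1$ collide in every coordinate. The next lemma shows that a model cannot appreciably bias a typical one of these collisions.

**Lemma 7.** *In either instance, let $X_0$ and $X_1$ have any joint law in which each is within $\eta$ of uniform and $\Pr(E)\ge\rho\ge2^{1-N}$. Let $i$ be an independent uniform index in $\{1,\dots,t\}$. Conditionally on $E$, the pair $(r^1_i,r^0_i)$ is within*
$$2\sqrt{n/N}+4\eta/\rho$$
*of $\mathrm{Col}(h)$.*

*Proof.* We may assume $\eta<\rho/4$. Modify each $X_a$ with probability at most $\eta$ so that it becomes exactly uniform. The joint law moves by at most $2\eta$, so its conditional law given $E$ moves by at most $4\eta/\rho$. After the change, $\Pr(E)\ge\rho/2\ge2^{-N}$. From now on we work with the modified law, conditioned on $E$.

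Among $\omega_0$ and $\omega_1$, let $\omega=(\mathbf r,\mathbf s,B,v)$ be the tuple whose bit $b_a$ is $0$. Let $\omega'=(\mathbf r',\mathbf s',B',v')$ be the other. Then
$$\text{each of $\omega$ and $\omega'$ takes any given value with probability at most } 2^N/|\Omega|. \tag{1}$$
In the plain instance this is immediate. In the one-bit instance, a given value can come from $X_0$ or from $X_1$, each with unconditional probability $1/(2|\Omega|)$.

Write $|B|$ for the number of entries of $B$. By (1),
$$H(\mathbf r',B',v')\ge tn+|B|+\ell-N.$$
On $E$ we have $B'=B$ and $v'=B\cdot(\mathbf r,h(\mathbf s))$. So $(\mathbf r',B',v')$ is a function of $(\mathbf r,\mathbf r',h(\mathbf s),B)$, and subadditivity gives
$$H(\mathbf r,\mathbf r')+H(h(\mathbf s))\ge2tn-\Delta-N .$$
Entropy is at most cross-entropy, so $H(h(\mathbf s))\le\mathbb E\sum_j\iota(h(s_j))$. Also, $(\mathbf r^1,\mathbf r^0)$ and the bit $b_0$ determine $(\mathbf r,\mathbf r')$. Therefore
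$$H(\mathbf r^1,\mathbf r^0)\ge2tn-\Delta-N-1-\mathbb E\sum_j\iota(h(s_j)). \tag{2}$$

The law $\mathrm{Col}(h)$ gives probability $2^{\iota(y)-2n}$ to each pair with common image $y$. Since $h(\mathbf r^1)=h(\mathbf r^0)=h(\mathbf r)$, inequality (2) yields
$$
\begin{aligned}
\mathrm{KL}\big((\mathbf r^1,\mathbf r^0)\,\big\|\,\mathrm{Col}(h)^{\otimes t}\big)
&=2tn-\mathbb E\sum_j\iota(h(r_j))-H(\mathbf r^1,\mathbf r^0)\\
&\le\Delta+N+1-\mathbb E D(\omega).
\end{aligned}
$$

To bound the last term, put $\lambda=2/(nN)$. Jensen's inequality, (1) and Hoeffding's lemma give
$$e^{-\lambda\mathbb ED}\le\mathbb Ee^{-\lambda D}\le2^Ne^{\lambda^2tn^2/4}\le e^{2N}.$$
Hence $-\mathbb ED\le nN^2$, and the divergence is at most $4nN^2$.

Divergence from a product law is at least the sum of the divergences of the coordinates. By convexity, the pair at a random coordinate has divergence at most $4nN^2/t=4n/N$ from $\mathrm{Col}(h)$. Pinsker's inequality completes the proof. ∎

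### The Equivalence

**Theorem 8.** *The following are equivalent.*

*(a) Collisions are easy.*

*(b) There is a strong builder for all instances.*

*(c) There is a weak builder for plain instances.*

*(d) There is a weak builder for one-bit instances.*

*Proof.* Clearly (b) implies (c) and (d).

**(a) implies (b).** Let the gap be $\gamma\le1/k$. Pad the seeds of $R_0$ and $R_1$ to the same length, and define
$$h(a,r)=(z,\hat Y(z,x,a)),\qquad\text{where }(z,x)=R_a(r).$$
Let $p_a$ be the law of $h(a,r)$ for uniform $r$. A sample from $\mathrm{Col}(h)$ has image $y$ and two different group bits with probability
$$\frac{p_0(y)p_1(y)}{p_0(y)+p_1(y)}.$$
This lies between $\frac12\min(p_0(y),p_1(y))$ and $\frac14(p_0(y)+p_1(y))$. So the group bits differ with probability between $(1-\gamma)/2\ge1/4$ and $1/2$.

Condition on the bits differing. The image then has a law that is pointwise at least $\min(p_0,p_1)$, and hence within $\gamma$ of each $p_a$. Given the image, the seed of each group is uniform among that group's preimages. The two seeds therefore produce records with the same $z$ and the same prediction, and the record of group $a$ is within $\gamma$ of $P_a$.

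Let $U$ consist of the coins for $J=\lceil4\ln(2k)\rceil$ runs of the collision sampler, each with accuracy $1/(2kJ)$. The model outputs the records from the first collision with different group bits, or fixed records if there is none. Sampling error contributes at most $1/(2k)$. Exact samples would all fail with probability at most $(3/4)^J\le1/(2k)$. So the misfit is at most $\gamma+1/k$ and the flip rate is at most $1/k$.

**Either (c) or (d) implies (a).** Given $h$ and $\epsilon\in(0,1)$, construct the appropriate hard instance $I$, and set
$$N=N_0+\lceil64|h|/\epsilon^2\rceil,\qquad \rho=\tfrac12|I|^{-c},\qquad k=\lceil64/(\rho\epsilon)\rceil. \tag{3}$$
Here $|h|\ge n,m$. Both $|I|$ and $k$ are bounded by polynomials in $N$, so a large enough constant $N_0$ ensures $k\le2^{N-1}$. Then $\rho\ge2^{1-N}$, and the gap is at most $1/k$ by Lemma 6.

Run the weak builder. In its model the predictions agree with probability at least $2\rho$. In the one-bit case, each record satisfies $Z=C_{b_a}(\omega_a)$ except with probability $2/k$. In either case,
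$$\Pr(E)\ge2\rho-4/k\ge\rho.$$
By Lemma 7 with $\eta=2/k$, a random coordinate of a sample conditioned on $E$ is within $\epsilon/2$ of $\mathrm{Col}(h)$. We can test $E$ efficiently, and $\lceil\ln(2/\epsilon)/\rho\rceil$ samples include one in $E$ except with probability $\epsilon/2$. ∎

### Estimating Latent Variables

Answering a counterfactual question about a given person requires an estimator. This changes the relevant cryptographic assumption. The difference is meaningful, because distributional collision resistance has no black-box construction from one-way functions (Simon 1998).

**Theorem 9.** *The following are equivalent.*

*(a) Inversion is easy.*

*(b) There is a strong builder with estimation for all instances.*

*(c) There is a weak builder with estimation for plain instances.*

*(d) There is a weak builder with estimation for one-bit instances.*

*Proof.* Assume (a). Drawing $r$ and inverting $h(r)$ samples a collision, so Theorem 8 gives a strong builder. Inverting the circuit $u\mapsto(G(u),F(u,a))$ gives an estimator. Thus (a) implies (b), which implies (c) and (d).

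Now assume (c) or (d). A *sibling sampler* for $h$ with error $\beta$ maps a uniform $r$ to some $r'$ such that $(r,r')$ is within $\beta$ of $\mathrm{Col}(h)$. We construct sibling samplers and then use them to invert.

**Sampling siblings.** Use the parameters (3). Draw $X_1$ uniformly, form its record, estimate a latent value $u$ with $a=1$, and set $X_0=F(u,0)$. The resulting pair is within $3/k$ of the model's own pair: $2/k$ for misfit and $1/k$ for estimation. So $\Pr(E)\ge2\rho-7/k\ge\rho$. Lemma 7 applies with $\eta=5/k$, and its bound is at most $\epsilon$.

Given a target $r$, one *trial* chooses $i$ uniformly and runs this procedure with $X_1$ uniform subject to $r^1_i=r$. If $E$ holds, the trial accepts and returns $r^0_i$. Let $\alpha(r)$ be the acceptance probability, whose average is at least $\rho$. Let $\kappa_r$ be the output law given acceptance, chosen arbitrarily if $\alpha(r)=0$. Let $\nu$ be the law proportional to $\alpha$.

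Lemma 7 says that drawing $r\sim\nu$ and $r'\sim\kappa_r$ gives a pair within $\epsilon$ of $\mathrm{Col}(h)$. In particular, $\nu$ is within $\epsilon$ of uniform. Using a uniform $r$ instead therefore gives a pair within $2\epsilon$ of $\mathrm{Col}(h)$.

The set $\{r:\alpha(r)<\rho/2\}$ has $\nu$-measure at most half its uniform measure, so its uniform measure is at most $2\epsilon$. Hence, for uniform $r$, all of $\lceil2\ln(1/\epsilon)/\rho\rceil$ trials fail with probability at most $3\epsilon$. Returning the first accepted output gives a sibling sampler with error $5\epsilon$.

**Inverting.** Let $h_j$ output the first $j$ bits of $h$, with $h_0$ constant. Take a sibling sampler with error $\beta$ for each $h_j$. On input $y=h(r)$, start from an independent uniform $r^{(0)}$. For $j=0,\dots,m-1$, draw $J$ siblings of $r^{(j)}$ under $h_j$. Let $r^{(j+1)}$ be the first whose image agrees with $y$ in its first $j+1$ bits, and give up if there is none. Return $r^{(m)}$.

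Compare this with the ideal process that has exact siblings and unlimited draws. Given $y$, its $r^{(j)}$ is uniform on $h_j^{-1}(y_1\cdots y_j)$. So its output is a uniform preimage of $y$, and each $r^{(j)}$ is unconditionally uniform.

Given the first $j$ bits of $y$, the next bit of $y$ and the next bits of the siblings' images are independent with a common bias $p$. A stage thus needs more than $J$ draws with probability $p(1-p)^J+(1-p)p^J\le2/J$. Since the ideal $r^{(j)}$ is uniform, replacing one exact draw by an approximate one costs at most $\beta$.

Coupling the two processes until they first differ bounds the total error by $m(2/J+J\beta)$. For target error $\epsilon'$, choose $J=\lceil4m/\epsilon'\rceil$ and $\beta=\epsilon'/(2mJ)$. ∎

The reductions treat one instance at a time. Both theorems therefore remain true when efficient algorithms are replaced throughout by the existence of polynomial-size circuits. In particular, if some one-way function is secure against such circuits, then small models with small estimators need not even exist.

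## 3 Models for Black-Box Predictors

We now drop all cryptographic assumptions. Let $z$ be empty, and let $X$ be uniform on $\{1,\dots,M\}$ in both groups. View the predictor as a table with one column per group and entries among $K$ outcomes. All predictors in this section satisfy demographic parity exactly.

A *$T$-query model* uses its latent variable to read at most $T$ cells adaptively, and then outputs $(X_0,X_1)$. Its other computation is free. We require it to read the two output cells $(X_0,0)$ and $(X_1,1)$, which costs at most two extra queries.

### Models Tailored to the Predictor

First, suppose the modeler may study the predictor for unlimited time and then choose any model described by $S$ bits.

**Theorem 10.** *Let $M=K$ and $\rho\in(0,1]$. Let $S$ and $T$ be positive integers with $T\max(S,T)\le\rho K/4$. For any list of $2^S$ models with $T$ queries each, there is a predictor with demographic parity on which every listed model has misfit greater than $\rho/8$ or flip rate greater than $1-\rho$.*

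*Proof.* Let the two columns be independent uniform permutations, so that parity holds. Fix a model. Call a predictor *good* if this model has misfit at most $\rho/8$ and flip rate at most $1-\rho$ on it.

Run the model $S+1$ times with independent latent variables. A run *succeeds* if its predictions agree and neither output cell was read in an earlier run.

Fix a good predictor. Earlier runs read at most $ST$ cells. Given those runs, the next succeeds with probability at least
$$\rho-2(\rho/8)-ST/K\ge\rho/2.$$

Now take the predictor at random. Given everything seen so far, a new cell is uniform over at least $K-(S+1)T\ge K/2$ values. Success requires two equal cells that are both first read in the current run. Its conditional probability is at most $\binom T2\cdot2/K\le\rho/4$.

Comparing the two bounds on the probability that all runs succeed gives
$$\Pr(\text{good})\,(\rho/2)^{S+1}\le(\rho/4)^{S+1}.$$
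So $\Pr(\text{good})\le2^{-S-1}$, and a union bound over the list finishes the proof. ∎

Take $K=2^n$, and allow circuits to have gates that evaluate the predictor. A model with $s$ wires has $S=O(s\log s)$ and $T=O(s)$. So for any size bound $s=o(2^{n/2}/\sqrt n)$ and large $n$, some predictor has the following property: every model of size $s$ with misfit at most $1/800$ flips more than 99% of its predictions.

The exponent $1/2$ is optimal for these predictors. Read $\lceil\sqrt{K\ln(1/\delta)}\rceil$ random cells from each column and output a random matching pair, or a random pair if none match. The marginals are uniform by symmetry, and the flip rate is at most $\delta$.

### Models for All Predictors

One might expect this birthday method to work for every predictor. However, the matches it finds overrepresent the more common outcomes. The next theorem shows that correcting this bias is as costly as rejection sampling.

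**Theorem 11.** *Let $K\ge2$ and $0<\delta\le1/48$. For every $M$, a single model with $\lceil K/\delta\rceil+1$ queries has misfit and flip rate at most $\delta$ on all $K$-outcome predictors with demographic parity. For $M=\lfloor(K-1)/(8\delta)\rfloor$, every model with this guarantee needs more than $M/72$ queries.*

*Proof.* For the upper bound, draw $X_0$ uniformly, and draw $J=\lceil K/\delta\rceil$ independent uniform candidates for $X_1$. Take the first with the same prediction, or the last if none match. With unlimited candidates, parity would make $X_1$ exactly uniform. If $p$ is the common law of the predictions, the limit matters with probability
$$\sum_yp(y)(1-p(y))^J\le K/J\le\delta.$$

For the lower bound, choose $\xi_1,\dots,\xi_{K-1}$ independently and uniformly from $\{1,3\}$. Call $y$ *light* if $\xi_y=1$ and *heavy* if $\xi_y=3$. Fill each column independently with a uniform arrangement of $\xi_y$ copies of each $y\ge1$ and $M_0=M-\sum_y\xi_y$ copies of $0$. Parity holds. Since $M\ge6(K-1)$, we have $M_0\ge M/2$.

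Suppose $T\le M/72$, and assume that no query is repeated. Fix the latent variable and a transcript in which outcome $y$ is seen $n_{a,y}$ times in column $a$. Write $(u)_j=u(u-1)\cdots(u-j+1)$. As a function of $\xi$, the probability of this transcript is proportional to
$$\prod_{a\in\{0,1\}}\Big[(M_0)_{n_{a,0}}\prod_{y\ge1}(\xi_y)_{n_{a,y}}\Big]. \tag{4}$$

Suppose that the two output cells share an outcome $y\ge1$, and fix all coordinates of $\xi$ except $\xi_y$. If (4) is nonzero at $\xi_y=1$, then $n_{0,y}=n_{1,y}=1$. Changing $\xi_y$ to $3$ multiplies the factors for $y$ by $9$. It also subtracts $2$ from at most $T$ factors for outcome $0$, each of which is at least $M/4$. So (4) is multiplied by at least
$$9(1-8/M)^T\ge9(1-8T/M)\ge8.$$
Summing over transcripts, latent values and the other coordinates of $\xi$ gives
$$\Pr(\text{outputs share a light outcome})\le\tfrac18\Pr(\text{outputs share a heavy outcome}). \tag{5}$$

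Put $\theta=(K-1)/M\ge8\delta$. On average over $\xi$, a uniform cell is light with probability $\theta/2$ and heavy with probability $3\theta/2$. By the model's guarantees, the left side of (5) is at least $\theta/2-2\delta$. The right side is at most $(3\theta/2+\delta)/8$. This gives $\theta\le34\delta/5<8\delta$, a contradiction. ∎

The bound extends to approximate counterfactual fairness (Russell et al. 2017), averaged over individuals.

**Corollary 12.** *Let predictions lie in $[0,1]^d$, and count a flip only when some coordinate changes by more than $\epsilon\in(0,1)$. For $\delta\le1/48$, achieving misfit and flip rate at most $\delta$ on all predictors with demographic parity takes $\Theta(\lceil1/\epsilon\rceil^d/\delta)$ queries in the worst case over $M$. The implied constants are absolute.*

*Proof.* Apply Theorem 11 with $K=\lceil1/\epsilon\rceil^d$. For the upper bound, partition $[0,1]^d$ into $K$ cubes of side at most $\epsilon$ and match cubes. For the lower bound, place the $K$ outcomes on a grid of spacing $1/(\lceil1/\epsilon\rceil-1)>\epsilon$. ∎

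## 4 Conclusion

For a predictor with few outcomes and no attributes held fixed, the conversion of Rosenblatt and Witter is cheap, and rejection sampling is the optimal black-box method. Allowing long outputs, or one decision together with attributes that must stay fixed, makes a general conversion equivalent to sampling hash collisions. Adding latent-variable estimation makes it equivalent to inverting circuits.

These are worst-case results about specially constructed instances. The hard instances in Theorems 8 and 9 have an exponentially small gap, while Proposition 4 and Section 3 have exact parity. We do not know whether Theorem 8 holds for builders that need only handle gap zero. It is also open which natural classes of high-dimensional predictors admit efficient fair models.
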